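# Robustness of Non-Answers in Finite-State Datalog: A Treewidth Boundary and a Quasi-Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a non-answer is the least number of permitted insertions and deletions that make it an answer. We study its data complexity for stratified Datalog programs that are *signed* (preserved under homomorphisms once some extensional predicates are complemented) and *finite-state* (for example, definable in monadic second-order logic). The class contains monadic and frontier-guarded Datalog, conjunctive regular path queries, and blocked reachability. Assuming FPT ≠ W[1], robustness for such a program is computable in polynomial time exactly when its critical supports have bounded treewidth. Unconditionally, the same criterion characterizes polynomial-size linear programs. Our main result exhibits infinitely many complexities just beyond this boundary. For every $d\ge1$, we construct a fixed positive finite-state program whose robustness takes time $n^{O(\log^d n)}$ and, under the Exponential Time Hypothesis, not $n^{o(\log^d n)}$. Its worst-case linear-programming size is $n^{\Theta(\log^d n)}$, unconditionally. Under that hypothesis, the class therefore has no dichotomy between polynomial time and NP-hardness.

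## 1 Introduction

When a rule system rejects a conclusion, a user wants to know the smallest change that would make it accept. Thapa and Staab (2026) call the size of this change the robustness radius. They show that it is NP-hard to compute for one fixed stratified program. For blocked reachability, they show that the radius of a non-answer is a shortest-path distance. They leave the identification of tractable fragments open.

An example shows why the shortest-path formula does not extend directly. Consider the program

$$
\begin{aligned}
U(s)&\leftarrow, & U(z)&\leftarrow U(x),a(x,y),c(y,z),\\
V(y)&\leftarrow U(x),m(x,y), & V(z)&\leftarrow V(x),b(x,y),c(y,z),
\end{aligned}\tag{$\star$}
$$

with goal $V(t)$. Suppose that the database is empty and that we may insert
$$a(s,1),\quad c(1,t),\quad m(t,2),\quad b(2,1).$$
All four facts are needed, so the radius is $4$. The cheapest derivation uses five extensional atoms, because it uses $c(1,t)$ twice. An intervention pays for a fact once, whereas a derivation pays at every use.

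A better program could remember the shared fact and avoid the second charge. Whether a bounded memory always suffices depends on the patterns in which facts can be shared. We measure these patterns by the treewidth of *critical supports*, in which no fact can be removed and no element can be split.

One might expect that a program with unbounded sharing can share facts freely enough to encode an NP-hard problem. We show that further rules can limit the sharing so that treewidth grows exactly like a chosen power of $\log n$.

We make three contributions: (i) in Section 4, we characterize the signed finite-state programs for which robustness of non-answers has polynomial-size linear programs and, assuming FPT ≠ W[1], polynomial-time algorithms; (ii) in Section 5, we apply the criterion to prove tractability for reachability constrained by any finite group; and (iii) in Section 6, we construct an infinite quasi-polynomial hierarchy, which is strict for linear programs unconditionally and for running time under the Exponential Time Hypothesis (ETH).

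## 2 Related Work

We use the intervention model of Thapa and Staab (2026). Comer and Tannen (2026) show that missing-answer repairs have polynomial data complexity for semipositive Datalog when arbitrary facts may be inserted. The difficulty here comes from the prescribed set of mutable facts.

Amarilli, Groz, and Wein (2025) initiate the study of smallest witnesses for regular path queries and solve the case of walks of a given length modulo a constant. Theorem 2 extends their polynomial-time result from cyclic groups to all finite groups. The idea of bounding a chain of subgroups is theirs. Feldmann and Marx (2023) classify directed Steiner network problems by the treewidth of minimal solutions. We use their structural bound, and our algorithm follows the same principle.

Grohe (2007) proves that the treewidth of cores determines the complexity of homomorphism problems of bounded arity. Our lower-bound reduction adapts his, in the embedding form of Marx (2010). Cheapest derivations go back to Knuth (1977), and their linear programs to Martin, Rardin, and Campbell (1990).

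Hyperbolic graphs are a known source of logarithmic treewidth and quasi-polynomial complexity (Kisfaludi-Bak 2020). Our first level uses this geometry. In our setting the input database is unrestricted, so the program itself must impose the geometry on its optimal supports.

## 3 Datalog and Interventions

An *intervention instance* consists of a safe stratified program $\Pi$, exogenous facts $D^{\mathsf x}$, a finite set $\mathcal U$ of mutable facts, an observed state $E\subseteq\mathcal U$, and a ground goal. We assume throughout that the goal is false on $D^{\mathsf x}\cup E$. The radius $\mathsf{Rob}(E)$ is the least size of a set $J\subseteq\mathcal U$ such that the goal holds on $D^{\mathsf x}\cup(E\triangle J)$. The problem $\mathrm{Robust}(\Pi)$ asks whether this radius is at most a given threshold. The program and the goal predicate are fixed.

A *database* is a finite set of facts together with an interpretation of the constants of the program and goal. Its elements are those that occur in facts or interpret constants. We write $|D|$ for its number of facts. Its *graph* joins elements that occur in a common fact, and its treewidth is that of its graph. Homomorphisms preserve facts and constants.

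**Definition 1.** A program is *signed* if there are a set $N$ of extensional predicates and a class $Q$ of databases closed under homomorphisms with the following property. The goal holds exactly when complementing the relations in $N$, over any finite domain containing all elements, yields a member of $Q$. Members of $Q$ are called *models*.

Positive programs are signed with $N=\emptyset$. Blocked reachability, where an edge is usable if it is present and not blocked, is signed with $N=\{\mathsf{Block}\}$.

For a database $D$ with weights $w\ge0$ on its facts, put
$$\mathrm{opt}(D,w)=\min\{w(S)\mid S\subseteq D,\ S\in Q\}.$$
Robustness is an instance of this problem. Take the facts that hold, after complementation, in at least one state. Give weight $0$ to those that hold in the observed state and weight $1$ to the others.

Conversely, every database with unit weights arises in this way. Its facts outside $N$ become mutable and absent. Its facts over $N$ become mutable and present, and all other tuples over $N$ become exogenous.

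The *support polyhedron* is
$$P(D)=\operatorname{conv}\{\chi_S\mid S\subseteq D,\ S\in Q\}+\mathbb R_{\ge0}^{D}.$$
Its *LP size* is the least number of inequalities describing a polyhedron that projects linearly onto it.

A *$k$-piece* is a finite structure in which some elements occupy distinct slots from $\{1,\dots,k\}$. Pieces are built by *terms* from single elements and single facts, with all their elements in slots, using two operations. The *join* takes a disjoint union and identifies elements in the same slot. The *forget* operation frees a slot. Every structure of treewidth less than $k$ has a term that introduces each fact once.

**Definition 2.** Two $k$-pieces with the same occupied slots are *equivalent* if, for every $k$-piece $Z$ that interprets the constants, either both joins with $Z$ are models or neither is. A signed program is *finite-state* if there are finitely many equivalence classes for each $k$.

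By Courcelle (1990), this holds whenever $Q$ is definable in monadic second-order logic with quantification over sets of elements and sets of facts. It therefore holds for monadic and frontier-guarded Datalog, unions of conjunctive two-way regular path queries, and blocked reachability.

## 4 Critical Supports

Inclusion-minimal models can have large treewidth for an irrelevant reason: two derivations may pass through the same element without sharing a fact. The next definition removes such coincidences.

**Definition 3.** A homomorphism is *thin* if it maps distinct facts to distinct facts. A model $A$ is a *critical support* if every thin homomorphism from a model to $A$ is an isomorphism.

**Lemma 1.** Every model receives a thin homomorphism from a critical support.

**Theorem 1.** For a signed finite-state program $\Pi$, the following are equivalent.

1. Its critical supports have bounded treewidth.
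2. Some positive Datalog program, with cost-free access to the domain, has cheapest proof trees of cost exactly $\mathrm{opt}(D,w)$ for all $D,w$. A proof tree pays for every occurrence of an extensional fact.
3. The LP size of $P(D)$ is polynomial in $|D|$.

If these conditions hold, $\mathrm{Robust}(\Pi)$ is in P. Otherwise it is W[1]-hard with the threshold as parameter.

The algorithm optimizes over homomorphisms from models of bounded treewidth. It never has to detect repeated facts. Repetition only overestimates the cost, and a critical support attains the optimum without repetition.

The lower bounds use the following objects. A *$(k,c)$-net* in a graph is a family of $k$ connected vertex sets that intersect pairwise, with each vertex in at most $c$ of them. In a database, we require the sets to avoid the constants.

A *binary constraint system* has variables $1,\dots,k$, a finite domain $V$, and constraints on single variables and on pairs of variables.

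**Lemma 2.** Let $A$ be a critical support with a $(k,c)$-net, and let $r$ bound the arities. From a binary constraint system we can construct, in time polynomial in $|A|$, $k$, and $|V|^{cr}$, a database $D$ with $|D|\le |A||V|^{cr}$ such that:

1. every model contained in $D$ has at least $|A|$ facts, and those with exactly $|A|$ facts correspond bijectively to the solutions;
2. if $V=\{0,1\}^b$ and there are no constraints, then $P(D)$ has LP size at least $1.5^{kb}$.

## 5 Constrained Reachability

A regular path query asks for a directed $s$–$t$ walk whose label lies in a fixed regular language. Both cases of Theorem 1 occur among these queries.

**Example 1.** Program $(\star)$ defines the language $(ac)^*m(bc)^*$. Take a path labelled $(ac)^{k^2}m(bc)^{k^2}$. Arrange the $c$-edges of its first half in a $k\times k$ array by rows, arrange those of its second half by columns, and identify edges in the same cell.

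The resulting database has exactly one accepted walk. A model mapping thinly to it must contain a copy of this walk, and thinness forces the same identifications. The database is therefore critical. The unions of row $i$ and column $i$, for $i<k$, form a $(k-1,2)$-net, so Lemma 2 rules out condition 3. Thus $(\star)$ is on the hard side.

**Theorem 2.** Let $\varphi:\Sigma^*\to\Gamma$ be a morphism into a finite group, and let $L=\varphi^{-1}(\Gamma_0)$ for some $\Gamma_0\subseteq\Gamma$. The critical supports of the path query $L$ have treewidth $O(1+\log|\Gamma|)$. Hence robustness of its non-answers is computable in polynomial time.

In the proof, each strongly connected component is built in stages. Every stage enlarges the group of labels of closed walks and attaches to the earlier stages at no more than two vertices.

## 6 Complexity

**Theorem 3.** For every $d\ge1$, there is a fixed positive finite-state Datalog program $\Pi_d$ with the following properties, where $n$ is the input size.

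1. $\mathrm{Robust}(\Pi_d)$ is solvable in time $n^{O(\log^d n)}$.
2. Under ETH, it is not solvable in time $n^{o(\log^d n)}$.
3. The largest LP size of $P(D)$ over $|D|\le n$ is $n^{\Theta(\log^d n)}$.

**Corollary 1.** Under ETH, none of the problems $\mathrm{Robust}(\Pi_d)$ is in P or NP-hard, and $\mathrm{Robust}(\Pi_{d+1})$ does not reduce in polynomial time to $\mathrm{Robust}(\Pi_d)$.

The program has two parts. The first searches for a tree whose leaves need facts that may be shared. The second accepts whenever the sharing violates certain rules, and its critical supports have bounded treewidth. Large treewidth can therefore occur only with sharing that obeys the rules.

### Frames

In a *full* binary tree, every inner node has a left and a right child. The *left spine* is the path from the root that always takes the left child, and the *right spine* is defined symmetrically. A node $x$ is *left of* $y$ if they lie in the left and right subtrees, respectively, of some node.

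**Definition 4.** The *$0$-frame* is a single node. A *$d$-frame* $F$ is obtained from a $(d-1)$-frame $F'$ in two steps.

- Give every node $v$ of $F'$ a new child, which is the root of an arbitrary full binary tree $T_v$.
- Give every node of every $T_v$ new pendant children named $\mathsf{left}$, $\mathsf{right}$, $\mathsf{up}$, $\mathsf{mate}$, and $\mathsf{down}_i$, where $i$ ranges over the child indices of $(d-1)$-frames.

The pendant nodes added in this last step are the *ports* of $F$. For fixed $d$, frames have bounded degree.

**Definition 5.** The only admissible pairing of the $0$-frame is empty. For $d\ge1$, an *admissible pairing* of $F$ is a matching $\mu$ on its ports with three properties.

**(A1)** Every pair joins a port of a node $x$ to a port of a node $y$ in one of three ways.

- **(a)** It joins $\mathsf{right}$ to $\mathsf{left}$. The nodes lie in the same $T_v$, $x$ is left of $y$, and no node of $T_v$ is both right of $x$ and left of $y$.
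- **(b)** It joins $\mathsf{down}_i$ to $\mathsf{up}$. The node $x$ is on the right spine of $T_v$, and $y$ is on the left spine of $T_u$, where $u$ is the $i$-th child of $v$ in $F'$.
- **(c)** It joins two $\mathsf{mate}$ ports. The nodes are on the right spines of $T_v$ and $T_u$, where $u\ne v$.

**(A2)** Suppose that two pairs with the same port names join $x$ to $y$ and $x'$ to $y'$. If $x$ is a proper ancestor of $x'$, then $y'$ is not a proper ancestor of $y$.

**(A3)** The pairs $\{v,u\}$ that arise in (c) form an admissible pairing $\mu'$ of $F'$.

Write $G(F,\mu)$ for the tree $F$ with one additional edge for each pair.

**Proposition 1.** Fix $d\ge1$.

1. If $F$ is a $d$-frame with $n$ nodes and $\mu$ is admissible, then $G(F,\mu)$ has treewidth $O(\log^d n)$.
2. For every $K$, one can construct in time $2^{O(K)}$ a $d$-frame $F$, an admissible pairing $\mu$, and a $(K^d,2^d)$-net in $G(F,\mu)$.

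For $d=1$, the extremal example is a complete binary tree in which consecutive nodes of each depth are joined. Each further level replaces every node by such a tree.

### The programs

We encode a frame by a binary relation $\mathsf{Child}$ and finitely many unary labels. A node's label records the level at which it was created, its child index, and whether it was created as an inner node, a leaf, or a port. The label determines which child indices occur and which labels each child may have. Frames are exactly the finite trees that obey these local rules.

For each port $p$, add a new element $x_p$ and facts $\mathsf{Ref}(p,x_p)$ and $\mathsf{Ok}(x_p)$. The database $F/\mu$ is obtained by identifying $x_p$ with $x_q$ for every pair $\{p,q\}\in\mu$. Thus a pair represents one shared $\mathsf{Ok}$ fact.

**Proposition 2.** For every $d\ge1$, there is a positive finite-state program $\Pi_d$, defining a query $\mathsf{Frame}\lor\mathsf{Bad}$, such that:

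1. the critical supports of $\mathsf{Bad}$ have bounded treewidth;
2. every critical support of $\Pi_d$ is a critical support of $\mathsf{Bad}$ or has the form $F/\mu$ with $\mu$ admissible;
3. every $F/\mu$ with $\mu$ admissible is a critical support of $\Pi_d$.

The upper bounds in Theorem 3 follow by dynamic programming at width $O(\log^d n)$. The lower bounds follow by applying Lemma 2 to the nets of Proposition 1.

## 7 Conclusion

For signed finite-state programs, the treewidth of critical supports determines whether robustness of a non-answer is a cheapest-derivation problem. Assuming FPT ≠ W[1], it also determines polynomial-time solvability. Under ETH, the intractable side contains infinitely many distinct complexities below NP-hardness.

Our results do not cover true observed outcomes or programs that are not signed. We also give no procedure for deciding the criterion of Theorem 1. It remains open whether single regular path queries admit a dichotomy between P and NP-completeness.

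## References

- Amarilli, A.; Groz, B.; and Wein, N. 2025. Edge-minimum walk of modular length in polynomial time. *ITCS*. arXiv:2412.01614.
- Comer, J.; and Tannen, V. 2026. The complexity of finding missing answer repairs. arXiv:2601.06764.
- Courcelle, B. 1990. The monadic second-order logic of graphs I. *Information and Computation* 85.
- Feldmann, A. E.; and Marx, D. 2023. The complexity landscape of fixed-parameter directed Steiner network problems. *ACM Transactions on Computation Theory* 15.
- Fiorini, S.; Massar, S.; Pokutta, S.; Tiwary, H. R.; and de Wolf, R. 2015. Exponential lower bounds for polytopes in combinatorial optimization. *JACM* 62.
- Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *JACM* 54.
- Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *JCSS* 63.
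- Kaibel, V.; and Weltge, S. 2015. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53.
- Kisfaludi-Bak, S. 2020. Hyperbolic intersection graphs and (quasi)-polynomial time. *SODA*.
- Knuth, D. E. 1977. A generalization of Dijkstra's algorithm. *Information Processing Letters* 6.
- Martin, R. K.; Rardin, R. L.; and Campbell, B. A. 1990. Polyhedral characterization of discrete dynamic programming. *Operations Research* 38.
- Marx, D. 2010. Can you beat treewidth? *Theory of Computing* 6.
- Robertson, N.; and Seymour, P. D. 1984, 1986. Graph minors III and V. *JCTB* 36 and 41.
- Thapa, R. B.; and Staab, S. 2026. Causal explanations for stratified Datalog. arXiv:2608.21141.

# Appendix

## A Supplementary Results

We use the following published results.

- **(F1)** A class of graphs of unbounded treewidth contains every square grid as a minor. A planar graph of radius $\rho$ has treewidth at most $3\rho+1$ (Robertson and Seymour 1984, 1986).
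- **(F2)** An edge-minimal digraph containing directed paths for $m$ prescribed pairs has treewidth $O(m)$ (Feldmann and Marx 2023).
- **(F3)** The correlation polytope $\operatorname{conv}\{zz^{\mathsf T}\mid z\in\{0,1\}^m\}$ has LP size at least $1.5^m$ (Kaibel and Weltge 2015, sharpening Fiorini et al. 2015).
- **(F4)** Under ETH, 3-colourability of $m$-vertex graphs cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane 2001).

We also use a simple observation. In a graph of bounded degree, adding all edges between vertices at bounded distance increases treewidth by at most a constant factor. To see this, replace each vertex of a bag by a ball around it.

An *automaton* is a nondeterministic bottom-up tree automaton on terms with $k$ slots. Each state specifies the occupied slots. Acceptance depends on the final state and on an assignment of the constants to occupied slots.

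**Lemma 3.** Suppose that an automaton with $s$ states accepts only terms for models. Let $D$ have $n$ facts. One can construct a ground program of size $(s(n+2)^k)^{O(1)}$, in time of the same order, such that:

1. every proof tree of its goal costs at least $\mathrm{opt}(D,w)$;
2. if an accepted term introduces each fact of its database $M$ once, and $h:M\to D$ is thin, then some proof tree costs $w(h(M))$.

*Proof.* Introduce an atom $[q,g]$ for each state $q$ and each map $g$ from its slots to elements of $D$. Translate the transitions as follows.

- A single fact gives a rule whose body is its image under $g$.
- A single element gives a rule with empty body.
- A join gives a rule with two body atoms whose maps agree on the common slots.
- A forget operation gives a rule that restricts the map.

Derive the goal from $[q,g]$ whenever $q$ accepts with an assignment of constants that $g$ sends to the constants of $D$.

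A proof tree is then an accepting run on a term, together with a homomorphism from its value to $D$. Its cost is the sum of the weights of the images of the introduced facts. The image is a model, which gives item 1. Item 2 is immediate. ∎

**Lemma 4.** Suppose that the cheapest proof trees of a ground program cost $\mathrm{opt}(D,w)$ for every $w\ge0$. Then the time needed to compute $\mathrm{opt}(D,w)$ and the LP size of $P(D)$ are polynomial in the sizes of the program and the input.

*Proof.* Discard underivable atoms and the rules that use them. If the goal is discarded, then $P(D)$ is empty. Otherwise, some cheapest tree repeats no atom along a branch. Iterating the minimum-of-sums equations as many times as there are atoms therefore computes all cheapest costs.

Let $m_\rho(H)$ count the occurrences of an atom $H$ in the body of rule $\rho$. Take variables $z_\rho\ge0$ and $x_f$, and impose
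$$
\sum_{\rho\text{ with head }H}z_\rho\ \ge\ \mathbf 1[H\text{ is the goal}]+\sum_\rho m_\rho(H)z_\rho,
\qquad
x_f\ \ge\ \sum_\rho m_\rho(f)z_\rho,
$$
for all intensional atoms $H$ and facts $f\in D$.

The dual of minimizing $w\cdot x$ maximizes $y_{\rm goal}$ over $y\ge0$, subject to $y_f=w_f$ and, for each rule, $y_{\rm head}\le\sum y_{\rm body}$. By induction on proof trees, every feasible $y$ is bounded by the cheapest costs. Those costs are themselves feasible. The optimum is therefore $\mathrm{opt}(D,w)$.

The projection onto $x$ and $P(D)$ are both upward closed, and they have the same minimum for every $w\ge0$. Hence they are equal. ∎

## B Extended Proofs of Main Results

### Proof of Lemma 1

Among the models that map thinly to the given one, choose $A$ with the fewest facts and, subject to that, the most elements. The maximum exists because the arities and the number of constants are fixed.

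Let $h:M\to A$ be thin, with $M$ a model. Thin maps compose, so $|M|=|A|$. Thus $h$ is bijective on facts and surjective on elements. By the choice of $A$, it is also injective on elements. It is therefore an isomorphism. ∎

### Proof of Lemma 2

Let $X_1,\dots,X_k$ be the net. A *label* for an element $a$ of $A$ assigns values to the variables $\{i\mid a\in X_i\}$ and satisfies all constraints among them. For each fact $R(a_1,\dots,a_j)$ of $A$, put into $D$ all facts
$$R((a_1,\lambda_1),\dots,(a_j,\lambda_j))$$
whose labels agree on common variables. Constants have the empty label. Forgetting labels gives a homomorphism $\pi:D\to A$.

*Item 1.* Let $S\subseteq D$ be a model. Its image is a model contained in $A$. The inclusion is thin, so $\pi(S)=A$ and $|S|\ge|A|$.

If $|S|=|A|$, then $\pi$ is thin on $S$ and hence an isomorphism. Every element of $A$ therefore has exactly one label in $S$. Since $X_i$ is connected, all its elements give variable $i$ the same value. Since $X_i$ meets $X_j$, these values satisfy the constraints.

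Conversely, a solution determines a label for each element and thus a copy of $A$ in $D$. The two constructions are inverse to each other.

*Item 2.* The equation $\sum_f x_f=|A|$ defines a face of $P(D)$. Its vertices correspond to the tuples $(v_1,\dots,v_k)\in\{0,1\}^{kb}$. For each $i,j$, choose a fact of $A$ containing an element of $X_i\cap X_j$. A vertex selects exactly one copy of this fact, and that copy determines $v_i$ and $v_j$.

Every product of two bits is thus a linear function on the face. The face projects onto the correlation polytope on $kb$ bits. Taking faces and projections does not increase LP size, so (F3) applies. ∎

### Proof of Theorem 1

*From 1 to 2.* Choose $k$ so that every critical support has a term that introduces each fact once and leaves the constants in slots.

Equivalence of pieces is preserved by joins, since the other operand can be absorbed into the context $Z$. It is preserved by forgetting a slot, since that slot can instead be forgotten in $Z$. The equivalence classes therefore form a finite automaton that accepts exactly the terms for models.

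By Lemma 1, an optimal model $S\subseteq D$ receives a thin homomorphism from a critical support. Lemma 3 now shows that the cheapest proof tree costs exactly $\mathrm{opt}(D,w)$. The ground rules in that lemma are the instances of one fixed Datalog program, with one predicate for each state.

*From 2 to 3 and to polynomial time.* Ground the program and apply Lemma 4.

*Unbounded treewidth.* Removing the constants lowers treewidth by at most their number. By (F1), for every $k$ some critical support $A_k$ has a $k\times k$ grid minor that avoids the constants. Let $X_i$ be the union of the branch sets in row $i$ and column $i$. These sets form a $(k,2)$-net.

For fixed $k$ and growing $b$, Lemma 2 gives databases with at most $|A_k|2^{2rb}$ facts and LP size at least $1.5^{kb}$. Since $k$ is arbitrary, condition 3 fails.

Criticality is decidable, because only finitely many databases, up to isomorphism, map thinly to a given one. We can therefore find $A_k$ and its net by exhaustive search. Express $k$-Clique as the constraint system that requires every two variables to take adjacent vertices. Lemma 2 gives a parameterized reduction to $\mathrm{Robust}(\Pi)$ with threshold $|A_k|$. ∎

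### Proof of Theorem 2

A critical support consists of the edges of one accepted walk. Its strongly connected components are arranged in a line and joined by single edges. It suffices to bound the treewidth of one component $C$, which the walk enters at $u$ and leaves at $v$.

For a strongly connected subgraph $H$ containing $u$, let $\Gamma_H$ be the set of labels of closed walks at $u$. It is a subgroup because $\Gamma$ is finite. The labels of walks from $u$ to a vertex $z$ form a coset $\Gamma_Hg_z$. If $H$ contains $u$ and $v$ and $\Gamma_H=\Gamma_C$, then $H$ can replace $C$, so minimality gives $H=C$.

Start with an edge-minimal $H\subseteq C$ containing paths from $u$ to $v$ and from $v$ to $u$. It has bounded treewidth by (F2).

Suppose that $\Gamma_H\ne\Gamma_C$. Extend $H$ to a maximal strongly connected $H'\subseteq C$ with the same group. Choose a directed ear $R$ of $H'$ in $C$, running from $x$ to $y$. Adding $R$ enlarges the group, so
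$$\Gamma_Hg_x\varphi(R)\ne\Gamma_Hg_y.$$
Consequently, every closed walk that goes from $u$ to $x$ in $H'$, follows $R$, and returns in $H'$ has a label outside $\Gamma_H$.

Contract $H$ to one vertex in $H'$. Choose an edge-minimal subgraph with a path from this vertex to $x$ and a path from $y$ back to it. Add the corresponding edges and $R$ to $H$. The result is strongly connected and has a larger group.

The added part has bounded treewidth by (F2). The chosen subgraph is a union of two simple paths, so the added part meets $H$ in at most two vertices. The new treewidth is therefore at most the larger of $\operatorname{tw}(H)+2$ and an absolute constant. Each stage at least doubles the group, so there are at most $\log_2|\Gamma|$ stages. Theorem 1 gives the algorithm. ∎

### Proof of Proposition 1

*Item 1.* We use induction on $d$. Let $\tau$ be the treewidth of $G(F',\mu')$, which is $0$ when $d=1$. We show that $G(F,\mu)$ has treewidth $O((\tau+1)\log n)$.

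Ports only subdivide edges or form pendant vertices. We omit them and regard each pair as an edge between the nodes that own its ports.

*Step 1: one binary tree.* Let $G_v$ consist of $T_v$ and its pairs of type (a). Traverse $T_v$ depth first from left to right, recording the entry and exit of every node. Put a mark between the entry and exit of each leaf. Between consecutive marks, the traversal first ascends through exits and then descends through entries.

By (A1), a pair joins the exit of $x$ to the entry of $y$, with no mark between them. Two crossing pairs would satisfy
$$\operatorname{exit}(x)<\operatorname{exit}(x')<\operatorname{entry}(y)<\operatorname{entry}(y')$$
between the same two marks. Then $x'$ would be a proper ancestor of $x$, and $y$ a proper ancestor of $y'$. This contradicts (A2).

The pairs can therefore be drawn around the tree without crossings and without enclosing a mark. The graph stays planar when a new vertex is joined to all leaves. Since $T_v$ is full, every node reaches a leaf in at most $\log_2 n$ downward steps, by always entering the smaller subtree. By (F1),
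$$\operatorname{tw}(G_v)=O(\log n).\tag{1}$$

*Step 2: the spines.* Let $\Lambda_v$ be the path in $T_v$ from its leftmost leaf through its root to its rightmost leaf. Let $H$ consist of $F'$, the paths $\Lambda_v$, the edges attaching their roots to $F'$, and the pairs of types (b) and (c).

Group the spines as follows.

- For each $\{v,u\}\in\mu'$, the right spines of $T_v$ and $T_u$ form a group. Such nodes are ports of $F'$ and have no children in $F'$.
- For every other $v$, the right spine of $T_v$ forms a group with the left spines of the trees $T_u$ for the children $u$ of $v$.
- The left spine belonging to the root of $F'$ forms its own group.

Every pair of type (b) or (c) stays within one group. Each group has a central spine and boundedly many other spines. By (A2), each of the others is joined to the central one by an order-preserving matching. Sweeping down the central spine, and advancing along each other spine as far as its next matched node, gives a path decomposition of bounded width.

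Groups meet each other and attach to $F'$ only at the roots of the trees $T_v$. The nodes $v$ involved in one group have mutual distance at most two in $G(F',\mu')$. Add all edges at that distance and take a tree decomposition of width $O(\tau+1)$. Add the root of $T_v$ to every bag containing $v$. The roots of each group now share a bag, where we attach the decomposition of that group with these roots added to its bags. Thus
$$\operatorname{tw}(H)=O(\tau+1).\tag{2}$$

*Step 3: restoring the trees.* Trees with one node need no further treatment. In any other $T_v$, consider a node $x\in\Lambda_v$ that is neither the root nor an end. Let $S_x$ consist of $x$ and a shortest downward path from its child outside $\Lambda_v$ to a leaf. For the root and the two ends, put $S_x=\{x\}$.

These sets are disjoint, each has size $O(\log n)$, and their union is closed under ancestors in $T_v$. Call the leaves in this union *selected*. Their left-to-right order agrees with the order of the corresponding nodes on $\Lambda_v$.

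The tree path between two consecutive selected leaves lies in $S_x\cup S_{x'}$, together with the root if it lies between $x$ and $x'$. Here $x,x'$ have distance at most two on $\Lambda_v$. Call such a path a *border*.

No pair spans a mark. Hence each component of $G_v-\bigcup_xS_x$ is traversed entirely between two consecutive selected marks, and all its neighbours lie on the corresponding border. For the same reason, an edge with both ends in $\bigcup_xS_x$ has both ends on one border.

Add to $H$ all edges at distance two, take a decomposition using (2), and replace each spine node $x$ by $S_x$. The bags have size $O((\tau+1)\log n)$, and every border lies in a bag. Attach a decomposition of each remaining component, using (1) and adding its border to its bags. This proves item 1.

*Item 2.* The $0$-frame has a $(1,1)$-net. Suppose that $F'$, $\mu'$, and a net have been constructed. Make every $T_v$ a complete binary tree of height $2K$. Within each tree, pair consecutive nodes of equal depth. For every edge of $F'$ and every pair of $\mu'$, pair the nodes of equal depth on the spines prescribed by (A1).

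This pairing preserves depth and induces $\mu'$, so it is admissible. The number of nodes grows by a factor $2^{O(K)}$.

In each $T_v$, let *row $j$* consist of the nodes of depth $K+j$, for $1\le j\le K$. Each row is connected through its pairs and meets both spines. Choose $K$ disjoint downward paths from depth $K+1$ to the leaves, and call them *columns*.

For a set $X$ of the old net and $1\le j\le K$, take row $j$ and column $j$ of every $T_v$ with $v\in X$, together with their ports. This set is connected, because every edge within $X$ gives a pair between the corresponding rows.

Any two of these sets intersect: the old sets share a node $v$, and every row of $T_v$ meets every column. A node lies in at most one row and one column. The number of sets is therefore multiplied by $K$, and the bound on their overlap by $2$. ∎

### Proof of Proposition 2

*The first query.* Let $\mathsf{Frame}$ hold if the database receives a homomorphism from $F/\emptyset$ for some $d$-frame $F$. The local label rules give a monadic Datalog program for this query, with one intensional predicate for each label.

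*Removing negation.* Let $\mathsf{Anc}$ be the transitive closure of $\mathsf{Child}$. Let $\mathsf{Fork}(u,v)$ say that some node has two children with different child indices, from which $u$ and $v$, respectively, are reachable by possibly empty paths. On the nodes of a frame,
$$
\begin{aligned}
u\ne v&\iff \mathsf{Anc}(u,v)\lor\mathsf{Anc}(v,u)\lor\mathsf{Fork}(u,v),\\
\neg\mathsf{Anc}(u,v)&\iff u=v\lor\mathsf{Anc}(v,u)\lor\mathsf{Fork}(u,v),\\
\neg\mathsf{Child}(u,v)&\iff \neg\mathsf{Anc}(u,v)\lor\exists z\,(\mathsf{Anc}(u,z)\land\mathsf{Anc}(z,v)).
\end{aligned}
$$
The negation of a label is the disjunction of the other labels. Thus every existential formula about the nodes of a frame has a positive existential equivalent using $\mathsf{Anc}$.

Write $\mathsf{Diff}(u,v)$ for the right side of the first equivalence, and put
$$\mathsf{Pair}(p,q)=\mathsf{Diff}(p,q)\land\exists x\,(\mathsf{Ref}(p,x)\land\mathsf{Ref}(q,x)).$$

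*The second query.* Failure of admissibility is expressed by an existential sentence in which $\mathsf{Pair}$ occurs only positively. We check each condition.

- Failure to be a matching on ports is witnessed by a node with two distinct partners, or by a paired node that is not a port.
- The owner of a port is its parent. The node $v$ whose tree contains that owner is the parent of the unique ancestor of the port labelled as a root of a tree of level $d$. Both are existentially definable.
- Being left of a node is existential. So is its negation within one binary tree, since otherwise the nodes are equal, comparable, or in the opposite order. Lying off a spine is witnessed by a step in the wrong direction. An intervening node is its own witness. These observations cover (A1).
- A violation of (A2) is witnessed by two pairs.
- The pairs induced on $F'$ are existentially definable from $\mathsf{Pair}$. Substituting their definition into the sentence for level $d-1$ covers (A3).

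Make this sentence positive, and require each node variable to carry a label. Let $\mathsf{Bad}$ be its disjunction with $\exists u\,\mathsf{Diff}(u,u)$.

This query is a finite union of conjunctions with transitive-closure atoms, so it is expressible in Datalog. Both queries are definable in monadic second-order logic. Their disjunction gives the positive finite-state program $\Pi_d$.

*Item 1.* Write each $\mathsf{Anc}$ atom as one $\mathsf{Child}$ fact followed by a possibly empty path. A minimal model of $\mathsf{Bad}$ then consists of boundedly many facts and an edge-minimal solution to boundedly many reachability demands. Its treewidth is bounded by (F2).

*Item 2.* A critical support that satisfies $\mathsf{Bad}$ is also critical for $\mathsf{Bad}$. Let $A$ be a critical support that does not satisfy it, and choose a homomorphism $h:F/\emptyset\to A$.

The map $h$ is injective on the nodes of $F$, since otherwise $A$ satisfies $\exists u\,\mathsf{Diff}(u,u)$. Pair distinct ports $p,q$ whenever $h(x_p)=h(x_q)$. This relation $\mu$ is admissible, since $h$ would carry any violation to a witness of $\mathsf{Bad}$.

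The induced map $F/\mu\to A$ is thin. Facts involving nodes remain distinct by injectivity, and $\mathsf{Ok}$ facts remain distinct by the choice of $\mu$. Criticality gives $A\cong F/\mu$.

*Item 3.* Let $\mu$ be admissible and let $g:M\to F/\mu$ be thin, with $M$ a model. The target does not satisfy $\mathsf{Bad}$, so neither does $M$. Hence some frame $F_1$, with its $\mathsf{Ref}$ and $\mathsf{Ok}$ facts, maps to $M$.

The composite map sends the root of $F_1$ to the root of $F$ and preserves labels and children. Labels determine which child indices occur, and each index occurs once. By induction on depth, the composite is an isomorphism from $F_1$ to $F$.

Its image contains every fact of $F/\mu$, so thinness leaves no other facts in $M$. If $p,q$ are paired, their $\mathsf{Ok}$ facts have the same image under $g$, and thinness makes them the same fact of $M$. Thus $M$ has exactly the identifications of $F/\mu$, and $g$ is an isomorphism. ∎

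### Proof of Theorem 3

*Upper bounds.* A critical support that maps thinly to $D$ has at most $n=|D|$ facts. The graph of $F/\mu$ arises from $G(F,\mu)$ by subdividing edges and adding pendant vertices. By Propositions 1 and 2, each such support is a model of $\mathsf{Bad}$ of bounded treewidth, or a model of $\mathsf{Frame}$ of treewidth less than $k=O(\log^d n)$.

A fixed automaton handles the first case, as in Theorem 1. For the second case, we construct an automaton with $2^{O(k)}$ states.

The automaton guesses a set of claims for each element. A claim is either a frame label or $\mathsf{Ok}$. It creates the following demands:

- the corresponding unary fact must be present;
- for each child required by a label, a $\mathsf{Child}$ fact must lead to an element claiming a permitted label;
- for a port label, a $\mathsf{Ref}$ fact must lead to an element claiming $\mathsf{Ok}$.

For each slot, the state stores the claims and the demands already met. One more bit records whether the root label has been claimed. A join requires equal claims on common slots and combines the demands met. An element may be forgotten only when all its demands are met. The automaton accepts when all slots are free and the root label has been claimed.

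Every term for a model of $\mathsf{Frame}$ that ends with all slots free is accepted. Conversely, follow the demands from a claimed root in an accepted database. If this process is finite, it produces a frame. Otherwise the database has a $\mathsf{Child}$ cycle and satisfies $\mathsf{Bad}$. In both cases it is a model of $\Pi_d$.

Apply Lemma 3 to the union of the two automata. By Lemma 1, its cheapest proof trees cost exactly $\mathrm{opt}(D,w)$. Lemma 4 gives running time and LP size $n^{O(k)}=n^{O(\log^d n)}$.

*Lower bounds.* Take the frame and net of Proposition 1(2). Add $x_p$ to every net set that contains a port $p$. By Proposition 2(3), this gives a critical support of size $2^{O(K)}$ with a $(K^d,2^{d+1})$-net.

Given a graph on $m$ vertices, put $K=\lceil m^{1/(d+1)}\rceil$. Divide its vertices into $K^d$ groups of size at most $K$. Use one variable for the colouring of each group. This expresses 3-colourability as a binary constraint system with domain size $3^K$.

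Lemma 2 produces an equivalent robustness instance in time $2^{O(K)}$. An algorithm running in time $n^{o(\log^d n)}$ would decide it in time $2^{o(K^{d+1})}=2^{o(m)}$, contrary to (F4).

Finally, Lemma 2 with $b=K$ gives databases of size $2^{O(K)}$ and LP size at least $1.5^{K^{d+1}}$. Choosing $K$ as a sufficiently small constant multiple of $\log n$ gives the bound $n^{\Omega(\log^d n)}$. ∎

### Proof of Corollary 1

Item 2 of Theorem 3 excludes polynomial time. NP-hardness together with item 1 would put NP in quasi-polynomial time, contradicting ETH. A polynomial-time reduction from level $d+1$ to level $d$ would solve level $d+1$ in time $n^{O(\log^d n)}$, contradicting its lower bound. ∎
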